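# Minimax Estimation of the Optimal Policy Value with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the value of the best individualized policy can be estimated when actions are continuous and the mean reward is nonparametric. Suppose that contexts have dimension $d$ and a known density, actions have dimension $m$, and the mean reward is $\beta$-Hölder, $\beta>2$, and falls off quadratically from its optimal action. From $n$ logged observations, the minimax rate is $n^{-\rho}$ with
$$\rho=\min\Big\{\frac{\beta}{2\beta+m},\ \frac{4(\beta-1)}{4\beta+2m+d},\ \frac{\beta(\beta-1)}{2\beta+m+d}\Big\}.$$
Our bounds match up to logarithmic factors when the third term attains the minimum, and up to constants otherwise. When actions can be chosen sequentially, the same formula holds with $m$ replaced by zero, and root-$n$ estimation is possible exactly when $\beta\ge 2+d/4$. The rates are attained by a fourth-order correction whose terms are screened across resolutions. For large $d$, the optimal value can be estimated with an error polynomially smaller than the minimax regret of policy learning.

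## 1 Introduction

Many individualized decisions are quantities: a dose, a price, or the share of wealth placed in an asset. Before building a system that personalizes such a decision, one would like to know the average reward that the best policy would earn. This number, the optimal value, bounds the gain from personalization and is the benchmark for any policy already in use.

The usual estimate is obtained in two steps. One part of the data is used to learn a policy, and another to evaluate it. This estimate inherits the regret of the learned policy, which decreases slowly when there are many covariates. In this paper we ask how much of that error is unavoidable. We find the minimax rate for logged data and for sequential experiments.

### Related Literature

For finitely many actions, Luedtke and van der Laan (2016) give conditions for root-$n$ inference on the optimal value. Kong, Valiant and Brunskill (2020) show that, in linear contextual bandits, estimating this value can require fewer observations than learning a good policy. For continuous actions, Chen, Zeng and Kosorok (2016) and Wang, Blanchet and Glynn (2026) bound the regret of learned policies. Kallus and Zhou (2018) evaluate a given policy by kernel smoothing.

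The closest minimax results concern two simpler problems. The first has no contexts, so the target is the maximum of a regression function. Its rate is $n^{-\beta/(2\beta+m)}$ under passive sampling (Akhavan, Gogolashvili and Tsybakov, 2024), and $n^{-1/2}$ is attainable sequentially (Mokkadem and Pelletier, 2007; Belitser, Ghosal and van Zanten, 2012). In the second the policy is known. The target is then an integral over a submanifold of codimension $m$, and the passive rate is the same (Chen and Gao, 2025). To our knowledge, the minimax rate with contexts and an unknown policy has not been determined.

Technically, we build on the theory of nonlinear functionals. The change of rate for quadratic functionals at low smoothness is due to Bickel and Ritov (1988); see also Birgé and Massart (1995). Kerkyacharian and Picard (1996) and Robins et al. (2008) estimate higher-order terms by retaining only some combinations of resolutions, and our screening rule follows this idea. Our lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999), in a Poisson form as in Wu and Yang (2016).

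### Main Challenges and Our Contributions

The optimal value is not a smooth integral functional of the reward. It depends on the reward along an unknown surface, and its expansion involves derivatives of the reward of increasing order. The expansion therefore stops when the reward runs out of derivatives. In addition, the factors in each term have different smoothness, and wavelet orthogonality is lost on the surface.

We make three contributions.

First, we find the minimax exponent for logged data. It has three regimes. In the third, the error is the $\beta$-th power of the error in locating the optimal action. This regime occurs in neither of the two simpler problems.

Second, we find the exponent for sequential experiments. A bounded number of batches removes the action dimension from the rate, and full adaptivity gives no further gain in the exponent.

Third, we show when value estimation is easier than policy learning. We also show that, with logged data, the plug-in exponent cannot be improved if the curvature condition is dropped or if $\beta\le2$.

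Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Statistical Framework for Optimal Value Estimation

### 2.1 Model Setup

Let $d,m\ge1$. In round $i=1,\dots,n$, a context $X_i\in[0,1]^d$ is drawn from a density $p$, independently of the past. An action $A_i\in[-1,1]^m$ is taken, and a reward $Y_i\in[-1,1]$ is observed. Given the past and $Z_i=(X_i,A_i)$, the law of $Y_i$ depends only on $Z_i$ and has mean $Q(Z_i)$. The target is
$$V(Q)=\int\max_a Q(x,a)\,p(x)\,dx .$$

**Assumption 2.1.** The density $p$ is known and is bounded away from zero and infinity. The actions follow one of two designs.

- *Logged design.* $A_i$ is drawn given $X_i$ from a fixed, known density that is bounded away from zero and infinity.
- *Sequential design.* The statistician chooses $A_i$, possibly at random, from $X_i$ and the past.

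To treat the designs together, put $\mu=m$ in the logged design and $\mu=0$ in the sequential design, and let
$$B=2\beta+\mu,\qquad T=B+d .$$

**Assumption 2.2.** Let $r$ be the largest integer below $\beta$. The partial derivatives of $Q$ of order at most $r$ are bounded by $L$, and those of order $r$ are $(\beta-r)$-Hölder with constant $L$. We write $Q\in\mathcal H(\beta,L)$.

**Assumption 2.3.** For every $x$ there is $a^*(x)\in[-1/2,1/2]^m$ such that, for all $a$,
$$Q(x,a^*(x))-Q(x,a)\ge\lambda|a-a^*(x)|^2 .$$

**Remark 2.1.** Assumption 2.3 holds for a strongly concave reward whose optimum lies in $[-1/2,1/2]^m$, but it does not require concavity. Neither $p$ nor the logging density needs to be smooth.

Let $\mathcal Q$ be the set of functions with $|Q|\le1$ that satisfy Assumptions 2.2 and 2.3. The minimax risk is
$$R_n(\mathcal Q)=\inf\,\sup\,\big[E\{\widehat V-V(Q)\}^2\big]^{1/2}.$$
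The supremum is over all reward laws with mean in $\mathcal Q$. The infimum is over estimators and, in the sequential case, over rules for choosing actions.

Unless stated otherwise, $\beta>2$. For lower bounds we take $\lambda$ below a constant depending on $(\beta,L,d,m)$, so that the class is nondegenerate. All statements are for sufficiently large $n$. Positive constants $c,C$ depend only on $(\beta,L,\lambda,d,m)$ and the density bounds.

### 2.2 Higher-Order Correction with Resolution Screening

We start from a pilot $\widetilde Q\in\mathcal Q$ with optimal action $\tilde a(x)$. Write $z(x)=(x,\tilde a(x))$. For a multi-index $\alpha$ with $|\alpha|\le r$, let
$$e_\alpha(x)=\partial_a^\alpha(Q-\widetilde Q)(z(x)).$$

Let $P_x(u)$ be the Taylor polynomial of degree $r$ of $\widetilde Q(x,\tilde a(x)+u)-\widetilde Q(z(x))$. For a small vector $e$, let $G_x(e)$ be the value of
$$P_x(u)+\sum_{1\le|\alpha|\le r}e_\alpha u^\alpha/\alpha!$$
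at its critical point near $u=0$. Lemma A.2 shows that the Taylor polynomial of degree four of $G_x$ has the form $\sum_{\boldsymbol\alpha}c_{\boldsymbol\alpha}(x)\prod_{i=1}^q e_{\alpha_i}$. Here $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_q)$ ranges over the tuples with
$$2\le q\le4,\qquad 1\le|\alpha_i|\le r,\qquad \sum_{i=1}^q|\alpha_i|\le2q-2. \tag{2.1}$$
The coefficients $c_{\boldsymbol\alpha}(x)$ depend only on the pilot. The terms with $q=2$ give the gain from one Newton step.

We estimate the $e_\alpha$ with kernels. For a point $z$ and $h\le1/2$, choose measurably a cube of side $h$ in the domain with vertex $z$. On this cube, let $K^\alpha_{h,z}$ be the polynomial of degree at most $r$ such that $\int K^\alpha_{h,z}P=\partial_a^\alpha P(z)$ for all polynomials $P$ of degree at most $r$. Set it to zero outside the cube. Scaling and Taylor's theorem give, for $f\in\mathcal H(\beta,2L)$,
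$$\|K^\alpha_{h,z}\|_\infty\le Ch^{-d-m-|\alpha|},\qquad
\Big|\int K^\alpha_{h,z}f-\partial_a^\alpha f(z)\Big|\le Ch^{\beta-|\alpha|}. \tag{2.2}$$

Given four independent folds $\mathcal I_1,\dots,\mathcal I_4$ of size $n'=\lfloor n/8\rfloor$, in which $Z$ has a known density $g$, put
$$\widehat e^{\,i}_\alpha(x;h)=\frac1{n'}\sum_{l\in\mathcal I_i}\frac{K^\alpha_{h,z(x)}(Z_l)\{Y_l-\widetilde Q(Z_l)\}}{g(Z_l)} .$$
We use the resolutions $h_j=2^{-j}(\log n/n)^{1/T}$, $j\ge0$, and the increments
$$\widehat D^i_{\alpha,0}=\widehat e^{\,i}_\alpha(\cdot;h_0),\qquad
\widehat D^i_{\alpha,j}=\widehat e^{\,i}_\alpha(\cdot;h_j)-\widehat e^{\,i}_\alpha(\cdot;h_{j-1})\quad(j\ge1).$$
Three bandwidths play a special role:
$$b_1=n^{-1/B},\qquad b_2=n^{-2/(B+T)},\qquad b_3=n^{-1/T}.$$

A product of increments is worth estimating only if its standard deviation is smaller than the bias caused by omitting it. For $\mathbf j=(j_1,\dots,j_q)$, we measure the squared ratio of the two by
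$$v(\mathbf j)=\max_{\emptyset\ne U\subseteq\{1,\dots,q\}}\ \Big(\min_{i\in U}h_{j_i}\Big)^d\prod_{i\in U}\frac1{nh_{j_i}^T}. \tag{2.3}$$
Taking $U$ to be a singleton shows that $v(\mathbf j)\le1$ forces $h_{j_i}\ge b_1$ for every $i$. Hence only finitely many tuples pass this screen. We call the procedure Correction by REsolution-Screened Terms (CREST).

**Algorithm (CREST).**

**Step I.** Use $\lfloor n/2\rfloor$ rounds to construct the pilot of Proposition 3.1.

**Step II.** Collect the four folds. In the sequential design, draw $A$ uniformly from a ball centered at $\tilde a(X)$. Its radius is $C_*b_1$ with probability $1/2$, and $C_*h_j$ with probability $\omega_j$. Here $C_*$ is a large constant, $\omega_j\propto(1+|\log(h_j/b_2)|)^{-2}$, and $\sum_j\omega_j=1/2$.

**Step III.** Let $\widehat V$ be the truncation to $[-1,1]$ of
$$\int\Big\{\widetilde Q(z(x))+\widehat e^{\,1}_0(x;b_1)+\sum_{\boldsymbol\alpha}c_{\boldsymbol\alpha}(x)\sum_{\mathbf j:\,v(\mathbf j)\le1}\ \prod_{i=1}^q\widehat D^i_{\alpha_i,j_i}(x)\Big\}p(x)\,dx .$$

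## 3 Statistical Properties

Define
$$\rho_1=\frac\beta B,\qquad \rho_2=\frac{4(\beta-1)}{B+T},\qquad \rho_3=\frac{\beta(\beta-1)}T,\qquad \rho=\min(\rho_1,\rho_2,\rho_3).$$
Direct comparison shows that $\rho_2<\rho_1$ exactly when $\beta d>2(\beta-2)B$. It also shows that $\rho=\rho_3$ exactly when
$$(4-\beta)d\ge2(\beta-2)B. \tag{3.1}$$
Thus, as $d$ grows, the minimum passes from $\rho_1$ to $\rho_2$ and then, if $\beta<4$, to $\rho_3$.

### 3.1 Theoretical Properties of the Estimator

**Proposition 3.1.** *Under Assumptions 2.1–2.3, one can construct $\widetilde Q\in\mathcal Q$ from $\lfloor n/2\rfloor$ rounds such that, with probability at least $1-C/n$,*
$$|\tilde a(x)-a^*(x)|\le Ch_0^{\beta-1},\qquad |e_\alpha(x)|\le Ch_0^{\beta-|\alpha|} \tag{3.2}$$
*for all $x$ and $|\alpha|\le r$. In the sequential design, the number of batches does not depend on $n$.*

**Theorem 3.1.** *Under Assumptions 2.1–2.3, in either design, CREST satisfies*
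$$\big[E\{\widehat V-V(Q)\}^2\big]^{1/2}\le
\begin{cases}Cn^{-\rho}, & \rho<\rho_3,\\ Cn^{-\rho}(\log n)^C, & \rho=\rho_3.\end{cases}$$

### 3.2 Minimax Optimality

**Theorem 3.2.** *In either design of Assumption 2.1,*
$$R_n(\mathcal Q)\ge
\begin{cases}cn^{-\rho}, & \rho<\rho_3,\\ cn^{-\rho}(\log n)^{-\beta}, & \rho=\rho_3.\end{cases}$$

In the logged design $\rho_1<1/2$. In the sequential design $\rho_1=1/2$, and $\rho_2\ge1/2$ is equivalent to $d\le4(\beta-2)$, which implies $\rho_3>1/2$. The two theorems therefore give the following.

**Corollary 3.1.** *The rate $n^{-1/2}$ is never attainable over $\mathcal Q$ in the logged design. In the sequential design it is attainable if and only if $\beta\ge2+d/4$.*

**Remark 3.1.** The exponent $\rho_1$ is the cost of evaluating a known policy, and $\rho_2$ is the cost of estimating the Newton correction. To interpret $\rho_3$, note that the slope of the reward at a given context can be learned only to accuracy $\delta=n^{-(\beta-1)/T}$. The maximal reward is only a $\beta$-smooth function of this slope. Its non-polynomial part, of size $\delta^\beta$, cannot be removed by averaging over contexts.

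### 3.3 Comparison with Policy Learning and Plug-in Estimation

The next bound follows from a standard hypercube argument. We include it for comparison.

**Proposition 3.2.** *In either design, every learned policy $\widehat\pi$ satisfies*
$$\sup\ E\Big[V(Q)-\int Q(x,\widehat\pi(x))p(x)\,dx\Big]\ge cn^{-2(\beta-1)/T},$$
*where the supremum is over reward laws with mean in $\mathcal Q$.*

Both $\rho_2$ and $\rho_3$ exceed $2(\beta-1)/T$, and so does $\rho_1$ when $\beta d>(\beta-2)B$. In that range, CREST has polynomially smaller worst-case error than even the exact value of any learned policy. Table 1 illustrates the three regimes.

**Table 1.** Exponents in the logged design with $\beta=5/2$ and $m=1$. Larger is better.

| $d$ | Sup-norm plug-in bound, $\beta/T$ | Policy regret, $2(\beta-1)/T$ | Optimal value, $\rho$ |
|---|---|---|---|
| 2 | 5/16 | 3/8 | $\rho_1=5/12$ |
| 3 | 5/18 | 1/3 | $\rho_2=2/5$ |
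| 6 | 5/24 | 1/4 | $\rho_3=5/16$ |

The improvement over plug-in estimation requires both curvature and $\beta>2$.

**Proposition 3.3.** *Consider the logged design.*

*(i) For every $\beta>0$, the minimax risk over $\mathcal H(\beta,L)$, without Assumption 2.3, is of exact order $(\log n/n)^{\beta/T}$.*

*(ii) For $0<\beta\le2$,*
$$cn^{-\beta/T}(\log n)^{-2}\le R_n(\mathcal Q)\le C(\log n/n)^{\beta/T}.$$

## 4 Conclusion and Discussion

We have determined the minimax exponent for the optimal value with continuous actions. The results cover logged data at every smoothness level and sequential experiments with $\beta>2$. When $\beta>2$, corrections of order at most four suffice in every dimension.

Several questions remain. Our bounds differ by a power of $\log n$ under (3.1) and in Proposition 3.3(ii), and we do not treat sequential experiments with $\beta\le2$. The estimator uses the context density and the parameters of the class, and the rates may change when these are unknown. Finally, the pilot is chosen by a minimum-distance rule whose computation we have not studied.

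## Appendix A: The Expansion and the Pilot

**Lemma A.1.** *There is $r_0>0$ such that every $Q\in\mathcal Q$ has the following properties.*

*(i) The map $a^*$ is $C$-Lipschitz, and $\nabla_a^2Q(x,a^*(x))\preceq-2\lambda I$.*

*(ii) If $|a-a^*(x)|\le r_0$, then $|a-a^*(x)|\le|\nabla_aQ(x,a)|/\lambda$.*

*Proof.* Let $a=a^*(x)$ and $a'=a^*(x')$. By Assumption 2.3 and the bound on mixed second derivatives,
$$2\lambda|a-a'|^2\le Q(x,a)-Q(x,a')-Q(x',a)+Q(x',a')\le C|x-x'|\,|a-a'| .$$
This gives the Lipschitz bound. The Hessian bound follows from Assumption 2.3 at an interior maximum. The Hessians are equicontinuous, so $\nabla_a^2Q\preceq-\lambda I$ on a ball of fixed radius $r_0$ about $a^*(x)$. Strong concavity on this ball gives (ii). ∎

**Lemma A.2.** *The Taylor polynomial of degree four of $G_x$ contains only the monomials (2.1), and $|c_{\boldsymbol\alpha}(x)|\le C$. On the event (3.2), uniformly in $x$,*
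$$\max_aQ(x,a)=\widetilde Q(z(x))+e_0(x)+\sum_{\boldsymbol\alpha}c_{\boldsymbol\alpha}(x)\prod_{i=1}^qe_{\alpha_i}(x)+O\big(h_0^{\beta(\beta-1)}+h_0^{5\beta-8}\big).$$

*Proof.* Fix $x$. Let $H\preceq-2\lambda I$ be the Hessian of $P_x$ at zero, and put
$$F_e(u)=P_x(u)+\sum_{1\le|\alpha|\le r}e_\alpha u^\alpha/\alpha! .$$
For a small constant $\eta$ and $0<s\le\eta$, consider complex vectors $e$ in the polydisc
$$\Omega_s=\{e:\ |e_\alpha|<\eta s^{2-|\alpha|}\text{ for all }\alpha\}.$$
Then $s^{-2}F_e(sy)=y^\top Hy/2+W(y)$, where $W$ is a polynomial of degree at most $r$ with coefficients bounded by $C\eta$. If $\eta$ is small, $y\mapsto-H^{-1}\nabla W(y)$ is a contraction of the closed unit ball of $\mathbb C^m$. Hence $F_e$ has a unique critical point with $|u|\le s$. This point is holomorphic in $e$, as a uniform limit of polynomial iterates.

The critical value is therefore holomorphic on $\Omega_s$ and bounded there by $Cs^2$. By uniqueness, it agrees with $G_x$ near $e=0$, whatever the value of $s$. Cauchy's inequality bounds the coefficient of $\prod_{i=1}^qe_{\alpha_i}$ by
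$$C\eta^{-q}s^{\,2-2q+\sum_i|\alpha_i|}.$$
Letting $s\to0$ shows that the coefficient vanishes unless $\sum_i|\alpha_i|\le2q-2$. Taking $s=\eta$ bounds the remaining coefficients.

Now take $s=h=h_0$, and let $e$ be the true error vector. By (3.2), $te\in\Omega_h$ for $|t|\le ch^{2-\beta}$. Cauchy's inequality in $t$ shows that the terms of degree at least five sum to $O(h^2h^{5(\beta-2)})=O(h^{5\beta-8})$.

On the real ball $|u|\le h$, the Hessian of $F_e$ is $H+o(1)$, and $|\nabla F_e(0)|\le Ch^{\beta-1}$. So the maximizer of $F_e$ on this ball has norm $O(h^{\beta-1})$. It is interior, and hence it is the critical point above. By (3.2), the maximizer of $Q(x,\tilde a(x)+u)$ also has norm $O(h^{\beta-1})$. For $u$ of this size, Taylor's theorem gives
$$Q(x,\tilde a(x)+u)=\widetilde Q(z(x))+e_0(x)+F_e(u)+O(h^{\beta(\beta-1)}).$$
Taking maxima over a ball of radius $Ch^{\beta-1}$ that contains both maximizers completes the proof. ∎

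**Proof of Proposition 3.1.** Fix a sequence that is dense in $\mathcal Q$ in the supremum norm, and a grid of mesh $1/n$ in the domain. From a batch of $n_1\ge cn$ independent rounds with design density $g$, form
$$\widehat Q(z)=\frac1{n_1}\sum_l K^0_{h,z}(Z_l)Y_l/g(Z_l).$$
Suppose that $g\ge\gamma$ on the kernel support. Then the summands and their second moments are bounded by $C/(\gamma h^{d+m})$. If $n\gamma h^{2\beta+d+m}\ge c\log n$, Bernstein's inequality, (2.2) and a union bound give
$$|\widehat Q(z)-Q(z)|\le C_1h^\beta \tag{A.1}$$
at all such grid points, with probability at least $1-1/n$.

*Logged design.* Take $h=h_0$. Let $\widetilde Q$ be the first member of the dense sequence that is within $2C_1h^\beta$ of $\widehat Q$ on the grid. Here and below, if no member qualifies, take the first member of the sequence.

Under (A.1) some member qualifies, and Hölder continuity gives $\|Q-\widetilde Q\|_\infty\le Ch^\beta$. Applying (2.2) to $Q-\widetilde Q$ gives $|e_\alpha|\le Ch^{\beta-|\alpha|}$. Assumption 2.3 gives $\sup_x|\tilde a-a^*|=o(1)$. Since $\nabla_a\widetilde Q(z(x))=0$, Lemma A.1(ii) improves this bound to $Ch^{\beta-1}$.

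*Sequential design.* First apply the preceding construction to a batch of uniform actions, with $h^{(0)}=(\log n/n)^{1/(2\beta+d+m)}$. Then put
$$h^{(s)}=\max\{(h^{(s-1)})^{\beta/2},h_0\}.$$
As $\beta>2$, this sequence reaches $h_0$ after a number of steps that does not depend on $n$. Divide the rounds equally among the steps.

At step $s$, write $h=h^{(s)}$, and let $\tilde a^-$ be the optimal action of the previous pilot. Its error is at most $C(h^{(s-1)})^{\beta-1}=o(h)$. Draw $A$ uniformly from the ball of radius $C_2h$ about $\tilde a^-(X)$, and use only the grid points with $|a-\tilde a^-(x)|\le C_2h/2$. By Lemma A.1(i), for large $C_2$ their kernel supports lie where $g\ge ch^{-m}$. Since $h\ge h_0$, the bound (A.1) applies.

Choose the first member of the dense sequence that is within $2C_1h^\beta$ of $\widehat Q$ at these points and whose optimal action is uniformly within $h$ of $\tilde a^-$. Every member close enough to $Q$ qualifies. For large $C_2$, we then have $|Q-\widetilde Q|\le Ch^\beta$ on the support of each $K^\alpha_{h,z(x)}$. As before, (2.2) and Lemma A.1(ii) give (3.2) with $h$ in place of $h_0$. The last step has $h=h_0$. ∎

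## Appendix B: Proof of Theorem 3.1

Condition on a pilot that satisfies (3.2). Put $\omega_j=1$ in the logged design. In both designs, the supports of the kernels in $\widehat D^i_{\alpha,j}$ lie where
$$g\ge c\,\omega_jh_j^{\mu-m}. \tag{B.1}$$
In the sequential design this holds because $\tilde a$ is Lipschitz and $C_*$ is large.

Let $D_{\alpha,j}=E\widehat D^i_{\alpha,j}$. By (2.2) and (3.2),
$$|D_{\alpha,j}(x)|\le Ch_j^{\beta-|\alpha|},\qquad \sum_{j\ge0}D_{\alpha,j}(x)=e_\alpha(x). \tag{B.2}$$
Fix a tuple $\boldsymbol\alpha$ in (2.1). Write $\gamma_i=\beta-|\alpha_i|>0$ and $s(\mathbf j)=\prod_ih_{j_i}^{\gamma_i}$, and define
$$S_{\boldsymbol\alpha}=\sum_{v(\mathbf j)\le1}s(\mathbf j)\sqrt{v(\mathbf j)}\prod_i\omega_{j_i}^{-1/2}+\sum_{v(\mathbf j)>1}s(\mathbf j).$$

**Lemma B.1.** *The term indexed by $\boldsymbol\alpha$ in Step III estimates $\int c_{\boldsymbol\alpha}\prod_ie_{\alpha_i}\,p$ with root mean squared error at most $CS_{\boldsymbol\alpha}$.*

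*Proof.* Let $\widehat M_{\mathbf j}=\int c_{\boldsymbol\alpha}\prod_i\widehat D^i_{\alpha_i,j_i}\,p$ and $M_{\mathbf j}=E\widehat M_{\mathbf j}$. The folds are independent. So (B.2) shows that $|M_{\mathbf j}|\le Cs(\mathbf j)$ and that $\sum_{\mathbf j}M_{\mathbf j}$ is the target. This bounds the bias by a constant times the second sum in $S_{\boldsymbol\alpha}$.

Within fold $i$, separating equal and distinct observations gives
$$E\big[\widehat D^i_{\alpha_i,j_i}(x)\widehat D^i_{\alpha_i,j_i}(x')\big]=(1-1/n')D_{\alpha_i,j_i}(x)D_{\alpha_i,j_i}(x')+R_i(x,x').$$
By (2.2) and (B.1),
$$|R_i(x,x')|\le\frac{Ch_{j_i}^{2\gamma_i}}{n\omega_{j_i}h_{j_i}^T}\ \mathbf 1\{\|x-x'\|_\infty\le4h_{j_i}\}.$$

Multiply these identities over $i$, and integrate against $c_{\boldsymbol\alpha}(x)c_{\boldsymbol\alpha}(x')p(x)p(x')$. The term with no factor $R_i$ equals $(1-1/n')^qM_{\mathbf j}^2\le M_{\mathbf j}^2$. The term with factors $R_i$ for $i\in U\neq\emptyset$ is supported on a set of pairs of measure at most $C(\min_{i\in U}h_{j_i})^d$. Therefore
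$$\operatorname{var}(\widehat M_{\mathbf j})\le Cs(\mathbf j)^2v(\mathbf j)\prod_i\omega_{j_i}^{-1}.$$
The triangle inequality in $L^2$ finishes the proof. ∎

**Lemma B.2.** *If $q=2$, then $S_{\boldsymbol\alpha}\le Cn^{-\rho_2}$.*

*Proof.* Here $\gamma_1=\gamma_2=\beta-1$. Write the two resolutions as $h\le h'$. Then
$$v=(nh^B)^{-1}\max\{1,(nh'^T)^{-1}\}.$$

Consider first the pairs with $h'>b_3$. Retained levels have $\omega_j\ge c(\log n)^{-2}$, and $\beta-1<B/2$. Summing geometric series, these pairs contribute at most $C(h_0b_1)^{\beta-1}(\log n)^2$. This is $o(n^{-\rho_2})$, because $1/T+1/B>4/(B+T)$.

For $h'\le b_3$, put $u=\log(h/b_2)$ and $u'=\log(h'/b_2)$, so that $u\le u'$. Then $s\min(1,\sqrt v)=n^{-\rho_2}e^{f(u,u')}$, where
$$f(u,u')=(\beta-1)(u+u')-\Big\{\frac{B+T}4(u+u')+\frac d4(u'-u)\Big\}_+ .$$
Since $(B+T)/4>\beta-1$ and $d>0$, the function $f$ is negative on $\{u\le u'\}$ except at the origin. It is continuous and positively homogeneous, so $f\le-c(|u|+|u'|)$ there. The weights contribute a factor of at most $C(1+|u|)(1+|u'|)$. The sum over dyadic pairs is thus at most $Cn^{-\rho_2}$. ∎

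**Lemma B.3.** *If $q\in\{3,4\}$, then $S_{\boldsymbol\alpha}\le n^{-\rho'}(\log n)^C$ for some $\rho'\ge\rho$. If $\rho<\rho_3$, one can take $\rho'>\rho$.*

*Proof.* For a large constant $C_3$, the tuples containing a resolution below $n^{-C_3}$ are all omitted, and together they contribute at most $1/n$. There are $O((\log n)^q)$ other tuples, and their weights cost only powers of $\log n$. It suffices to bound $s\min(1,\sqrt v)$ for each of them.

*Step 1: reduction to finitely many exponents.* Write $h_{j_i}=n^{-(1+t_i)/T}$. Replacing a negative $t_i$ by zero changes $s$ and $v$ by at most a power of $\log n$, so assume that all $t_i\ge0$. Let $U$ attain the maximum in (2.3), and put
$$\kappa=d/T\in(0,1),\qquad t_*=\max_{i\in U}t_i,\qquad W=\sum_{i\in U}t_i-\kappa t_*\ge0 .$$
Then $v=n^{W-\kappa}$, and $s\min(1,\sqrt v)=n^{-\mathcal E/T}$ with
$$\mathcal E=\sum_i\gamma_i(1+t_i)+\frac T2(\kappa-W)_+ .$$

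Let $\Gamma_k$ be the sum of the $k$ smallest $\gamma_i$, and let $\theta=\min_{1\le k\le q}\Gamma_k/(k-\kappa)$. With $k(t)=\#\{i\in U:t_i>t\}$,
$$\sum_i\gamma_it_i\ge\int_0^{t_*}\Gamma_{k(t)}\,dt\ge\theta\int_0^{t_*}\{k(t)-\kappa\}\,dt=\theta W .$$
Moreover $\theta\le\beta/(1-\kappa)=\beta T/B\le T/2$. Hence $\mathcal E\ge\Gamma_q+\theta\kappa$.

By (2.1), any $k$ of the orders $|\alpha_i|$ sum to at most $q+k-2$. So, for some $1\le k\le q$,
$$\mathcal E\ge F_k(q):=2+q(\beta-2)+\frac{\kappa}{k-\kappa}\{k(\beta-1)+2-q\}_+ .$$

*Step 2: comparison with $\rho$.* As a function of a real variable, $F_k$ is affine between $k$ and $\bar q=k(\beta-1)+2$, and increasing beyond $\bar q$. Since $\bar q\ge\beta+1$,
$$F_k(\bar q)\ge2+(\beta+1)(\beta-2)=T\rho_3 .$$
Thus $F_k(q)$ is at least a convex combination of $F_k(k)$ and $T\rho_3$, with positive weight on $T\rho_3$ when $q>k$.

Put $\varepsilon=\beta-2$. Then $F_k(k)=(2+k\varepsilon)/(1-\kappa/k)$. In particular, $F_1(1)=T\rho_1$ and $F_2(2)=T\rho_2$. As $q\ge3$, this proves the lemma when $k\le2$.

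For $k\ge3$, it remains to show that $F_k(k)>T\rho_2$ or $F_k(k)\ge T\rho_3$. We have
$$F_k(k)-F_2(2)=\frac{(k-2)\big[2k\varepsilon-\kappa\{2+(k+2)\varepsilon\}\big]}{(k-\kappa)(2-\kappa)} .$$
If this is not positive, then $\kappa\ge2k\varepsilon/\{2+(k+2)\varepsilon\}$. Since $\kappa<1$, this forces $(k-2)\varepsilon<2$, and so $\varepsilon<2$. Substituting the lower bound on $\kappa$ gives
$$F_k(k)\ge2+(k+2)\varepsilon\ge2+5\varepsilon\ge2+3\varepsilon+\varepsilon^2=T\rho_3 .\qquad∎$$

**Completion of the proof.** The linear term $\int\widehat e^{\,1}_0(x;b_1)p(x)\,dx$ has bias $O(b_1^\beta)$. On its kernel supports, $g\ge cb_1^{\mu-m}$. The computation in Lemma B.1 therefore bounds its variance by $Cb_1^{2\beta}/(nb_1^B)$. Its error is $O(n^{-\rho_1})$.

Next consider the remainder in Lemma A.2. Its first part is $(\log n/n)^{\rho_3}$. If $\beta\le4$, then $5\beta-8\ge\beta(\beta-1)$, so the second part is no larger. If $\beta>4$, then $(5\beta-8)/T>4(\beta-1)/T>\rho_2$, so the second part is $o(n^{-\rho_2})$.

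Lemmas B.1–B.3 bound the other terms. Because $\widehat V$ is truncated, the failure of (3.2) adds at most $Cn^{-1/2}\le Cn^{-\rho}$ to the root mean squared error. When $\rho<\rho_3$, every logarithmic factor multiplies a power of $n$ strictly smaller than $n^{-\rho}$, and is absorbed. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 A Poisson Comparison

We use rewards in $\{-1,1\}$ with mean
$$Q_\zeta=Q^\circ+\sum_{k=1}^N\zeta_k\varphi_k,\qquad \zeta\in[-1,1]^N .$$
Here $|Q^\circ|\le1/2$, $|\varphi_k|\le\tau\le1/2$, and the sets $\mathcal S_k=\{\varphi_k\ne0\}$ are disjoint.

**Lemma C.1.** *Suppose that $P(Z_i\in\mathcal S_k\mid\text{past})\le\bar\pi$ for all $i,k$, and that $n\bar\pi N\ge1$. Put $\Lambda=100n\bar\pi$. Up to total variation distance $0.06$, the data can be generated, without knowledge of $\zeta$, from independent counts*
$$N_k^\pm\sim\operatorname{Poisson}\{\Lambda(1\pm2\tau\zeta_k)/2\}.$$

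*Proof.* Regard the counts as numbers of tokens $(k,\xi)$ with $\xi=\pm1$, and put the tokens in random order. They form the first $\operatorname{Poisson}(\Lambda N)$ terms of an i.i.d. sequence in which $k$ is uniform and $E(\xi\mid k)=2\tau\zeta_k$.

In a given round, let $\pi_k$ be the conditional probability of $\mathcal S_k$ given the past. With probability $1-\sum_k\pi_k$, draw $Z$ conditionally on lying outside all the $\mathcal S_k$, and draw $Y$ with mean $Q^\circ(Z)$. Otherwise, read tokens until one is accepted, accepting $(k,\xi)$ with probability $\pi_k/\bar\pi$. Then draw $Z$ conditionally on $\mathcal S_k$, and draw $Y$ with mean $Q^\circ(Z)+\xi\varphi_k(Z)/(2\tau)$.

With unlimited tokens this produces the correct law. It reads at most $\bar\pi N$ tokens per round in expectation. By Markov's inequality, the total demand exceeds $50n\bar\pi N$ with probability at most $0.02$. By Chebyshev's inequality, the supply is below this number with probability at most $0.04$. ∎

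Put $J=4\Lambda\tau^2$. For one pair of counts, the likelihood ratios against $\zeta_k=0$ satisfy $E_0[\ell_t\ell_{t'}]=e^{Jtt'}$.

Draw the $\zeta_k$ independently from a prior $\nu_0$ or $\nu_1$. Let $\mathrm{TV}$ be the total variation distance between the two resulting laws of the counts. If $\nu_0=\delta_0$, the chi-squared bound gives
$$4\,\mathrm{TV}^2\le\Big(\iint e^{Jtt'}\,d\nu_1(t)\,d\nu_1(t')\Big)^N-1 . \tag{C.1}$$
Suppose instead that the two priors have equal moments of all orders below $K$, where $K\ge J$. Expanding the exponential bounds the squared $L^2$ distance between the two mixture likelihood ratios of one pair by $4\sum_{l\ge K}J^l/l!\le4(eJ/K)^K$. Hence
$$\mathrm{TV}\le N(eJ/K)^{K/2}. \tag{C.2}$$

If $\mathrm{TV}\le0.1$, Lemma C.1 shows that the two laws of the data are within distance $1/4$. Suppose also that there are two intervals at distance $\Delta$ that contain $V(Q_\zeta)$ with probability at least $7/8$ under the respective priors. Thresholding an estimator midway between the intervals gives a test. Its two error probabilities sum to at least $3/4$. So, under one of the priors, the estimator errs by at least $\Delta/2$ with probability at least $1/4$. The minimax risk is then at least $\Delta/4$.

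### C.2 Proof of Theorem 3.2

Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that equals one for $|u|\le1/2$ and zero for $|u|\ge1$. Let $c_0$ be a sufficiently small constant. We round each bandwidth so that $1/h$ is an integer.

Every function below is $-2\lambda|a|^2$ plus a perturbation with Hölder norm $O(c_0)$ and $C^2$ norm $o(1)$. It is therefore strongly concave in $a$ and belongs to $\mathcal Q$.

*The exponent $\rho_1$.* Take $h=b_1$, $N=1$, $Q^\circ=-2\lambda|a|^2$ and $\varphi_1=c_0h^\beta\chi(a/h)$. Let $\nu_0=\delta_0$ and $\nu_1=\delta_1$. We may take $\bar\pi=Ch^\mu$, so $J\le Cc_0^2$, and (C.1) gives $\mathrm{TV}\le0.1$. The two values differ by $c_0h^\beta$. Thus $R_n\ge cn^{-\rho_1}$.

For the other two bounds, divide $[0,1]^d$ into $N=h^{-d}$ cubes with lower corners $x_k$. Fix a smooth $f:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$, and put
$$f_k(x)=f\{(x-x_k)/h\},\qquad \sigma(x)=\sum_k\zeta_kf_k(x).$$
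Since $p$ is bounded, $f$ can be chosen so that $\bigcup_k\{f_k=1\}$ has probability at least $0.9$ for every $h$. Let
$$\varphi_k(x,a)=c_0h^{\beta-1}f_k(x)\,a_1\chi(a/h).$$
We may take $\tau=c_0h^\beta$ and $\bar\pi=Ch^{d+\mu}$. In the sequential design, this bound holds for every choice of actions, because the context must fall in cube $k$. Hence $J\le Cc_0^2nh^T$.

*The exponent $\rho_2$.* Take $h=b_2$ and $Q^\circ=-2\lambda|a|^2$. Let $\nu_0=\delta_0$, and let $\nu_1$ be uniform on $\{-1,1\}$. The point with
$$a_1=c_0h^{\beta-1}\sigma(x)/(4\lambda),\qquad a_2=\dots=a_m=0 \tag{C.3}$$
lies in the interior of the region where $\chi(a/h)=1$. It is a critical point of $Q_\zeta(x,\cdot)$, and hence the maximizer. The maximum is $c_0^2h^{2\beta-2}\sigma(x)^2/(8\lambda)$.

So $V=0$ under $\nu_0$, and $V\ge ch^{2\beta-2}$ under $\nu_1$. Also $NJ^2\le Cc_0^4n^2h^{B+T}\le Cc_0^4$. Since $(\cosh J)^N\le e^{NJ^2/2}$, the bound (C.1) gives $\mathrm{TV}\le0.1$. Thus $R_n\ge cn^{-\rho_2}$.

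*The exponent $\rho_3$.* Assume (3.1). Take $h=b_3$, $K=\lceil\log n\rceil$ and
$$w=\frac{c_0h^{\beta-1}}{4\pi\lambda K},\qquad Q^\circ(a)=-2\lambda|a|^2+c_0w^\beta\cos(a_1/w).$$
If $\chi$ is replaced by one, the maximizer has norm $O(h^{\beta-1})=o(h)$. By strong concavity, it is also the maximizer of $Q_\zeta(x,\cdot)$. The cosine term is $c_0w^{\beta-1}$-Lipschitz. Comparison with the point (C.3) therefore gives
$$\max_aQ_\zeta(x,a)=\frac{c_0^2h^{2\beta-2}\sigma(x)^2}{8\lambda}+c_0w^\beta\cos\{\pi K\sigma(x)\}+R(x), \tag{C.4}$$
where $0\le R(x)\le c_0^2w^{2\beta-2}/(8\lambda)$.

Let $M\sim\operatorname{Binomial}(K,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $M/K$ given that $M$ is odd and even, respectively. The $K$-th finite difference annihilates polynomials of degree below $K$, so the two priors have equal moments of those orders. As $J\le C$ and $N\le n$, (C.2) gives $\mathrm{TV}\to0$.

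The first term of (C.4) has the same mean under both priors. Where $f_k=1$, the cosine equals $-1$ under $\nu_0$ and $1$ under $\nu_1$. Hence the prior means of $V$ differ by at least
$$c_0w^\beta\{1.8-0.2-c_0w^{\beta-2}/(8\lambda)\}\ge c_0w^\beta .$$

Under either prior, $V$ is a sum of $h^{-d}$ independent terms, each of size $O(h^{d+2\beta-2})$. Its standard deviation is $O(h^{2\beta-2+d/2})$. Condition (3.1) implies $d>(\beta-2)B>2(\beta-1)(\beta-2)$, so this standard deviation is $o(w^\beta)$. Chebyshev's inequality now supplies the two intervals of Section C.1, and
$$R_n\ge cw^\beta\ge cn^{-\rho_3}(\log n)^{-\beta}.\qquad∎$$

### C.3 Proof of Proposition 3.2

Use the construction for $\rho_2$ with $h=b_3$ and independent uniform signs $\zeta_k$. Then $J\le Cc_0^2$. For small $c_0$, every guess of $\zeta_k$ from the counts is wrong with probability at least $0.4$. By Lemma C.1, every guess from the data is wrong with probability at least $0.3$.

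Guess $\zeta_k$ by the sign of $\int_{\{f_k=1\}}\widehat\pi_1(x)\,dx$. If this guess is wrong, (C.3) and Jensen's inequality give
$$\int_{\{f_k=1\}}|\widehat\pi-a^*|^2\,dx\ge ch^{d+2\beta-2}.$$
Sum over $k$ and apply Assumption 2.3. ∎

### C.4 Proof of Proposition 3.3

The supremum-norm bound in the logged part of the proof of Proposition 3.1 holds for every $\beta>0$, with $\mathcal H(\beta,L)$ in place of $\mathcal Q$. Since $|V(\widetilde Q)-V(Q)|\le\|\widetilde Q-Q\|_\infty$, both upper bounds follow.

*Lower bound in (i).* Divide the whole domain into cubes of side $h=(\log n/n)^{1/T}$. Take $Q^\circ=0$. On each cube, let $\varphi_k$ be $c_0h^\beta$ times a rescaled copy of $f(x)\bar f(a)$, where $\bar f$ is a smooth nonnegative bump with maximum one. Then $J\le Cc_0^2\log n$.

Let $K=\lceil c_1\log n\rceil$, and let $l_1,\dots,l_K$ be the Lagrange polynomials for the nodes $i/(2K)$, $1\le i\le K$. Then
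$$\sum_i|l_i(1)|\le\sum_i\frac{(2K)^{K-1}}{(i-1)!\,(K-i)!}\le(4e)^K .$$
The signed measure $\delta_1-\sum_il_i(1)\delta_{i/(2K)}$ annihilates polynomials of degree below $K$. Let $\nu_1$ and $\nu_0$ be its normalized positive and negative parts. They have equal moments of orders below $K$. The prior $\nu_0$ is supported in $[0,1/2]$, and $\nu_1(\{1\})\ge(4e)^{-K}\ge h^{m/2}$ if $c_1$ is small.

At least $h^{-m}$ cubes lie above each context cube. Under $\nu_1$, with probability tending to one, every such column contains a coefficient equal to one. Under $\nu_0$, all coefficients are at most $1/2$. The values are thus separated by $ch^\beta$. Finally, (C.2) tends to zero if $c_0$ is small relative to $c_1$.

*Lower bound in (ii).* Take $h=b_3$. Let $\bar Q_\zeta$ be the function constructed for $\rho_3$, with $\beta$ replaced by $2$ in $\varphi_k$, $w$ and $Q^\circ$, and with the cosine multiplied by $\chi(a/h)$. For small $c_0$, its Hessian in $a$ is at most $-2\lambda I$, its maximizer satisfies $|a^*|\le h/4$, and (C.4) holds with $\beta=2$.

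Fix a smooth, nonnegative, compactly supported $\psi$ with $\psi(u)=|u|^2$ for $|u|\le1$. Set
$$Q_\zeta=-2\lambda|a|^2-2\lambda(h^\beta-h^2)\psi(a/h)+h^{\beta-2}\big(\bar Q_\zeta+2\lambda|a|^2\big).$$
The last two terms together equal $h^\beta$ times a function of $(x,a)/h$ with $C^2$ norm $O(\lambda+c_0)$. Hence $Q_\zeta\in\mathcal H(\beta,L)$.

For $|a|\le h$ we have $Q_\zeta=h^{\beta-2}\bar Q_\zeta$, so the inequality in Assumption 2.3 holds there. For $|a|>h$ we have $Q_\zeta\le-2\lambda|a|^2\le-\lambda|a-a^*|^2$, while $Q_\zeta(x,a^*)\ge Q_\zeta(x,0)\ge0$. Hence $Q_\zeta\in\mathcal Q$.

Use the two binomial priors again. We still have $J\le C$, so $\mathrm{TV}\to0$. The prior means of $V$ differ by at least $ch^\beta K^{-2}$, and the standard deviations are $O(h^{\beta+d/2})$. The bound follows from Section C.1. ∎
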